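# Pivot movements of Gaussian elimination with partial pivoting on iid matrices with atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an $n\times n$ matrix with continuous iid entries, Gaussian elimination with partial pivoting (GEPP) is known to return a uniform permutation and to make $n-\Upsilon_n$ row swaps, where $\Upsilon_n$ has the Stirling-1 distribution. Atoms create ties in the pivot search, and both statements can then fail. We treat real or complex matrices with independent columns, each having iid entries whose atoms have mass at most $1-\gamma$ for a fixed $\gamma>0$. No moments are assumed, and pivots are compared by modulus in exact arithmetic. We show that the number of swaps is within total variation distance $O(n^{-1/6}\log^5n)$ of $n-\Upsilon_n-D$, where $D\ge0$ is independent of $\Upsilon_n$ and has bounded moments. We also couple the GEPP permutation with a uniform permutation so that, with high probability, they differ in $O(\log^6n)$ places. This proves the iid case, with comparison by modulus, of a conjecture of Gunawan, Peca-Medlin and Zhong. For iid entries with a fixed nondegenerate real law, $D$ tends to zero exactly when the largest modulus of that law is not an atom.

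## 1. Introduction and background

Gaussian elimination with partial pivoting (GEPP) factors an $n\times n$ matrix as $PA=LU$. Write $A^{(k)}$ for the partly reduced matrix just before step $k$. That step exchanges the rows in positions $k$ and

$$i_k=\min\Big(\operatorname*{arg\,max}_{j\ge k}|A^{(k)}_{jk}|\Big), \tag{1}$$

and then eliminates below the pivot. If all candidates vanish, then $i_k=k$ and the elimination is skipped. We set $i_n=n$ and work in exact arithmetic. The number of pivot movements is $\Pi(A)=\#\{k:i_k>k\}$. It measures the data movement caused by pivoting.

Peca-Medlin [12, Theorem 1(I)] found the law of $\Pi(A)$ when $A$ has independent columns and each of the first $n-1$ columns has absolutely continuous iid entries. In that case $P$ is uniform and $\Pi(A)\sim n-\Upsilon_n$, where $\Upsilon_n$ is the number of cycles of a uniform permutation of $n$ objects. He noted that atoms change this law, and his simulations suggested that Bernoulli matrices approach it as $n$ grows. The second part of his theorem concerns butterfly matrices and was extended in [13]. Pivot probabilities for $\beta$-ensembles were computed in [5].

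The closest work on entries with atoms is by Gunawan, Peca-Medlin and Zhong [6]. They proved that $P$ is never uniform for Bernoulli entries when $n\ge2$. They conjectured [6, Conjecture 1] that the GEPP permutation nevertheless converges to the uniform permuton for every fixed nondegenerate iid or Wigner model. Elimination without pivoting on discrete matrices is studied in [11]. We know of no earlier limit law for $\Pi(A)$ with discrete iid entries.

We replace the continuity hypothesis of [12] by the requirement that atoms have mass bounded away from one. Under this requirement the law $n-\Upsilon_n$ persists up to an independent correction with bounded moments. We also obtain a quantitative form of the iid case of the conjecture in [6]. Wigner matrices and the $\ell^1$ comparison of complex pivots are not treated.

There are two difficulties. First, one must show that ties eventually stop. Singularity bounds for independent entries [9, 10] do not apply directly, because the pivot rows are selected adaptively from $n$ rows. We use instead that the entries of the $l$th pivot row to the right of column $l$ play no part in its selection. Second, early ties can involve a positive fraction of all rows, and rule (1) destroys the symmetry among them. We describe the resulting bias exactly, as a random permutation with restricted positions.

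Several tools come from earlier work. The description of GEPP by null vectors and polytopes is that of Huang and Tikhomirov [8]. The Fourier and sumset argument in Lemma 1 is in the style of Halász [7]. Comparison with rows drawn from a lazier distribution is due to Kahn, Komlós and Szemerédi [10]; see also [14]. We also use decoupling as in [3], sequential sampling under one-sided restrictions as in [4], and the standard switching method.

### 1.1. Outline of paper

Section 2 states the results and derives their corollaries. Section 3 shows that, with high probability, ties stop after $O(\log^2n)$ steps. Section 4 describes the permutation given those steps and proves part (I) of Theorem 1. Section 5 counts its cycles and proves part (II). Section 6 proves Theorem 2. The appendices collect notation and facts about $\Upsilon_n$.

## 2. Distribution of GEPP pivot movements for matrices with atoms

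**Definition 1.** Let $\gamma\in(0,1]$. A real or complex $n\times n$ random matrix satisfies $(\mathrm H_\gamma)$ if its columns are independent and, for each $j\le n-1$, column $j$ has iid entries whose law $\xi_j$ obeys
$$\sup_z\mathbb P(\xi_j=z)\le1-\gamma .$$
The laws may depend on $j$ and on $n$.

The matrices of [12, Theorem 1(I)] satisfy $(\mathrm H_1)$. Every iid matrix with a fixed nondegenerate entry law satisfies $(\mathrm H_\gamma)$ for some $\gamma$.

Unless stated otherwise, constants depend only on $\gamma$, and $n$ is large in terms of $\gamma$. With $C_0=C_0(\gamma)$ from Corollary 3 below, put
$$K=\lceil C_0\log^2n\rceil,\qquad D=\#\{k\le K:i_k=k\}.$$

**Theorem 1.** *Let $A$ satisfy $(\mathrm H_\gamma)$, and let $PA=LU$ be its GEPP factorization.*

*(I) $P$ can be coupled with a uniform permutation matrix so that, with probability at least $1-Cn^{-10}$, the two differ in at most $C\log^6n$ rows.*

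*(II) For $\Upsilon_n$ independent of $D$,*
$$d_{TV}\big(\Pi(A),\,n-\Upsilon_n-D\big)\le Cn^{-1/6}\log^5n .$$
*Moreover,*
$$\mathbb P(i_k=k)\le Ce^{-c\sqrt k}\qquad(k\le K), \tag{2}$$
*so every moment of $D$ is bounded uniformly in $n$.*

The proofs are given in Sections 4.1 and 5.1. Part (II) determines the mean and variance of $\Pi(A)$ up to vanishing errors. It also determines the distance to the law of the continuous case.

**Corollary 1.** *Under $(\mathrm H_\gamma)$,*
$$\mathbb E\,\Pi(A)=n-H_n-\mathbb ED+O(n^{-1/7}),$$
$$\operatorname{Var}\Pi(A)=H_n-H_n^{(2)}+\operatorname{Var}D+O(n^{-1/7}).$$
*The variable $(\Pi(A)-n+\log n)/\sqrt{\log n}$ converges in distribution to $N(0,1)$, and*
$$d_{TV}\big(\Pi(A),\,n-\Upsilon_n\big)=\frac{\mathbb ED+o(1)}{\sqrt{2\pi\log n}} .$$

*Proof.* The variable $n-\Pi(A)$ counts the cycles of the GEPP permutation (Appendix A). Changing a permutation in $d$ places changes its number of cycles by at most $d$. By (I) and Appendix B, both $n-\Pi(A)$ and $\Upsilon_n+D$ are therefore at most $C\log^6n$ outside an event of probability $Cn^{-10}$. Both are always at most $2n$. By (II), their first two moments differ by $O(n^{-1/6}\log^{17}n)$, which gives the mean and variance. The central limit theorem follows from the one for $\Upsilon_n$.

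For the last claim, unimodality gives
$$d_{TV}(\Upsilon_n+D,\Upsilon_n)\le\mathbb ED\cdot\max_m\mathbb P(\Upsilon_n=m).$$
In the other direction, for $m=\lfloor\log n\rfloor$,
$$\mathbb P(\Upsilon_n+D>m)-\mathbb P(\Upsilon_n>m)=\sum_{j\ge0}\mathbb P(D>j)\,\mathbb P(\Upsilon_n=m-j).$$
By (B.1) and the bound on $\mathbb ED^2$, both right-hand sides equal $(\mathbb ED+o(1))/\sqrt{2\pi\log n}$. Now apply (II). ∎

Part (I) transfers any statistic of uniform permutations that is insensitive to a few changed values.

**Corollary 2.** *Let $A$ satisfy $(\mathrm H_\gamma)$, and write $P=P_{\sigma}$. Then $\frac1n\sum_j\delta_{(j/n,\sigma(j)/n)}$ converges weakly, in probability, to Lebesgue measure on $[0,1]^2$. If $\ell_n$ is the length of the longest increasing subsequence of $\sigma$, then $(\ell_n-2\sqrt n)/n^{1/6}$ converges in distribution to the GUE Tracy–Widom law.*

*Proof.* Both statements hold for uniform permutations, the second by [1]. Changing $d$ values changes the measure by at most $d/n$ in total variation, and changes $\ell_n$ by at most $d$. ∎

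The first statement is the iid case of [6, Conjecture 1], for pivots compared by modulus. The next theorem identifies when the correction $D$ survives in the limit.

**Theorem 2.** *Let $A$ have iid entries with a fixed nondegenerate real law $\xi$, and let $M=\operatorname{ess\,sup}|\xi|\in(0,\infty]$.*

*(I) If $\mathbb P(|\xi|=M)=0$, then $\mathbb ED\to0$. Otherwise $\mathbb ED\ge\mathbb P(|\xi|=M)$. Hence $\mathbb E\,\Pi(A)=n-H_n+o(1)$ if and only if $\mathbb P(|\xi|=M)=0$.*

*(II) Suppose the support of $\xi$ is bounded and both its endpoints are atoms, as happens for finite support. Then GEPP is almost surely well defined on an infinite iid array. The number $D_\xi$ of its steps without a pivot movement has finite moments. For $\Upsilon_n$ independent of $D_\xi$, and constants depending on $\xi$,*
$$d_{TV}\big(\Pi(A),\,n-\Upsilon_n-D_\xi\big)\le Ce^{-c\sqrt{\log n}},\qquad \mathbb E\,\Pi(A)=n-H_n-\mathbb ED_\xi+o(1).$$

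**Example 1.** For Poisson or geometric entries, $\mathbb ED\to0$. For $\operatorname{Bernoulli}(\frac12)$ entries, the expected number of movements falls short of $n-H_n$ by an amount converging to $\mathbb ED_\xi\in[\frac12,\infty)$. This is consistent with [12, Table 1], where the sample shortfalls are about $2.11$ for $n=16$ and $2.09$ for $n=256$. We do not compute $\mathbb ED_\xi$.

**Remark 1.** Theorem 1(I) cannot be replaced by convergence of $P$ to uniformity in total variation, since $\mathbb P(i_1=1)\ge p$ for $\operatorname{Bernoulli}(p)$ entries [6, Proposition 1]. Some uniform nondegeneracy is also needed: if $p=o(n^{-2})$, then $A=0$ with high probability.

## 3. Ties in the pivot search

Assume $(\mathrm H_\gamma)$ from now on. The last column does not affect $i_1,\dots,i_{n-1}$, so we replace it by an independent copy of the first. The rows $R_1,\dots,R_n$ are then iid with a product law $\mu$ on $\mathbb C^n$. We call $s$ the *label* of $R_s$, as opposed to its current position. Let $r_k$ be the label of the $k$th pivot row. For $v\in\mathbb C^k$, write $\langle z,v\rangle=\sum_{j\le k}z_jv_j$, without conjugation.

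The elimination *reaches* step $k$ if its first $k-1$ pivots are nonzero. In that case there is a unique $v^{(k)}\in\mathbb C^k$ with
$$v^{(k)}_k=1,\qquad\langle R_{r_l},v^{(k)}\rangle=0\quad(l<k).$$
Just before step $k$, the row labelled $s$ has entry $\langle R_s,v^{(k)}\rangle$ in column $k$. Put
$$p_k=|\langle R_{r_k},v^{(k)}\rangle|,\qquad F_k=\{z:|\langle z,v^{(k)}\rangle|=p_k\},\qquad O_k=\{z:|\langle z,v^{(k)}\rangle|>p_k\}.$$
A *tie* occurs at step $k$ if at least two candidates have the maximal modulus.

For $S\subset[n]$, the *$S$-masked elimination* is GEPP in which rows with labels in $S$ are never candidates, although swaps may still move them. We use the same notation for it, and consider only steps $k\le\min(n-1,n-|S|)$. It has two immediate properties.

- Its choices depend only on the rows with labels outside $S$.
- It makes the same choices as GEPP until GEPP chooses a label in $S$ or meets a zero pivot.

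### 3.1. A concentration function

Let $\xi_j'$ be an independent copy of $\xi_j$. Let $Z_j$ have the law of $\xi_j-\xi_j'$ conditioned to be nonzero. This law is symmetric, and the conditioning event has probability at least $\gamma$. Let $Y_j(\cdot)$ be independent rate-one compound Poisson processes with jump laws $Z_j$. Define
$$X_\alpha(v)=\sum_jv_jY_j(\alpha),\qquad q_\alpha(v)=\mathbb P(X_\alpha(v)=0).$$
Fix $t=\gamma/8$ and write $q=q_t$. Let $\tau=te^{-t}$, the probability of exactly one jump by time $t$.

**Lemma 1.** *There is $\varepsilon=\varepsilon(\gamma)\in(0,1)$ such that the following hold for all $v\in\mathbb C^k$ and $R\sim\mu$.*

*(a) $\sup_z\mathbb P(X_t(v)=z)=q(v)$, and setting coordinates of $v$ to zero cannot decrease $q(v)$.*

*(b) If $v\ne0$, then $\sup_z\mathbb P(\langle R,v\rangle=z)\le(1-\varepsilon)q(v)$.*

*(c) $\sup_{p\ge0}\mathbb P(|\langle R,v\rangle|=p)\le2\sqrt{q(v)}$.*

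*Proof.* Identify $\mathbb C$ with $\mathbb R^2$, and let $\mathsf M$ denote the limit of averages over $\theta\in[-T,T]^2$ as $T\to\infty$. A random variable $X$ with characteristic function $\varphi$ satisfies $\mathbb P(X=z)=\mathsf M[e^{-i\theta\cdot z}\varphi(\theta)]$.

Put $\psi_j(\theta)=1-\mathbb E\cos(\theta\cdot v_jZ_j)\in[0,2]$. The characteristic function of $X_\alpha(v)$ is $\exp(-\alpha\sum_j\psi_j)$, which is positive. This gives (a), and shows that $q_\alpha$ is nonincreasing in $\alpha$. Also,
$$|\mathbb Ee^{i\theta\cdot v_j\xi_j}|^2\le1-\gamma\psi_j\le e^{-8t\psi_j}.$$
Therefore
$$\sup_z\mathbb P(\langle R,v\rangle=z)\le q_{4t}(v)\le q_{2t}(v). \tag{3}$$

For (b), put $\eta=\min(\frac1{20},\tau)$ and $\varepsilon=\eta^2$. Write $X=X_t(v)$, $f(z)=\mathbb P(X=z)$ and $q=f(0)>0$. By symmetry, $q_{2t}(v)=\mathbb Ef(X)$. Suppose this exceeds $(1-\eta^2)q$. By Markov's inequality, the finite set $G=\{z:f(z)\ge(1-\eta)q\}$ satisfies
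$$|G|\,q\ge\mathbb P(X\in G)>1-\eta .$$
Some $v_j$ is nonzero, so (a) gives $q\le\mathbb P(Y_j(t)=0)\le1-\tau$. Hence $|G|\ge2$.

If $\varphi$ is the characteristic function of $X$, then
$$q-f(z)=\tfrac12\mathsf M\big[|1-e^{i\theta\cdot z}|^2\varphi(\theta)\big].$$
By Minkowski's inequality, $\sqrt{q-f}$ is subadditive. Thus $f\ge(1-4\eta)q$ on $G+G$. Ordering $\mathbb R^2$ lexicographically shows that $|G+G|\ge2|G|-1\ge\frac32|G|$. We obtain
$$1\ge\sum_{z\in G+G}f(z)>\tfrac32(1-4\eta)(1-\eta)>1,$$
a contradiction. So $q_{2t}(v)\le(1-\varepsilon)q(v)$, and (3) gives (b).

For (c), let $J$ be a uniform subset of $[k]$, and let $v_J$ be $v$ with the other coordinates set to zero. Since $(1+e^{-y})/2\le e^{-y/4}$ on $[0,1]$,
$$\mathbb E_J\,q_{4t}(v_J)=\mathsf M\prod_j\frac{1+e^{-4t\psi_j}}2\le q(v).$$
Fix $J$ with $q_{4t}(v_J)+q_{4t}(v_{J^c})\le2q(v)$. Write $\langle R,v\rangle=V_1+V_2$ according to this partition, and let $V_1'$ be an independent copy of $V_1$. Two circles with distinct centres share at most two points. Cauchy–Schwarz and (3) now give
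$$\begin{aligned}\mathbb P(|V_1+V_2|=p)^2&\le\mathbb P(|V_1+V_2|=|V_1'+V_2|=p)\\&\le\mathbb P(V_1=V_1')+2\sup_z\mathbb P(V_2=z)\le4q(v).\qquad∎\end{aligned}$$

### 3.2. Anticoncentration for adaptively chosen rows

**Proposition 1.** *In any masked elimination, with $q(v^{(k)})$ read as $0$ if step $k$ is not reached,*
$$\mathbb E\sqrt{q(v^{(k)})}\le Ce^{-c\sqrt k}.$$

*Proof.* Put
$$\delta=\varepsilon\tau/2,\qquad a=\tfrac12\sqrt{\varepsilon\delta k},\qquad d=\lfloor a/\delta\rfloor .$$
It suffices to prove that $\mathbb P(q(v^{(k)})\ge e^{-a})\le Ce^{-\varepsilon k/8}$. We construct a random subspace of small dimension that is fairly likely to contain any given $v$ with $q(v)\ge e^{-a}$. We then show that $v^{(k)}$ is much less likely to lie in any fixed subspace of that dimension.

*Step 1: profiles.* Let $v\in\mathbb C^k$ satisfy $v_k=1$ and $q(v)\ge e^{-a}$. For $0\le l<k$, let $v_{>l}$ be $v$ with its first $l$ coordinates set to zero. Define integers $m_l\ge0$ by
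$$(1-\delta)w_l<q(v_{>l})\le w_l,\qquad w_l=(1-\delta)^{m_l}.$$
Lemma 1(a) gives $e^{-a}\le w_l\le1$ and $d\ge m_0\ge\dots\ge m_{k-1}\ge0$. Call $(m_l)$ the *profile* of $v$. There are at most $(k+1)^d$ profiles.

Fix a profile, and let $\mathcal E$ be the event that step $k$ is reached and $v^{(k)}$ has this profile. Call $l\in[k-1]$ *flat* if $m_{l-1}=m_l$. All but at most $d$ indices are flat.

*Step 2: a random subspace.* For each flat $l$, independently of each other and of $A$, sample a vector distributed as
$$g_l=(0,\dots,0,Z_l,Y_{l+1}(t),\dots,Y_k(t)),$$
with independent coordinates. Let $W=\{u\in\mathbb C^k:\langle g_l,u\rangle=0\text{ for all flat }l\}$. The $g_l$ are in echelon form, so $\dim W\le d+1$.

Suppose $v$ has the fixed profile and $l$ is flat. Condition on whether $Y_l$ makes exactly one jump by time $t$. Lemma 1(a) gives
$$(1-\delta)w_l<q(v_{>l-1})\le(1-\tau)w_l+\tau\,\mathbb P(\langle g_l,v\rangle=0).$$
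Thus $\mathbb P(\langle g_l,v\rangle=0)\ge(1-\varepsilon/2)w_l$. Multiplying over flat indices and using the independence of $W$ and $A$,
$$\mathbb P(\mathcal E,\ v^{(k)}\in W)\ge\mathbb P(\mathcal E)\,(1-\varepsilon/2)^k\prod_{l=1}^{k-1}w_l. \tag{4}$$

*Step 3: a fixed subspace.* Condition on $W$, and define
$$W_0=W,\qquad W_l=\{u\in W_{l-1}:\langle R_{r_l},u\rangle=0\}.$$
If $v^{(k)}\in W$, then every $W_l$ with $l<k$ contains $v^{(k)}\neq0$. So the set $J=\{l\in[k-1]:W_l\ne W_{l-1}\}$ has at most $d$ elements. There are at most $k^d$ such sets.

Let $\mathcal H_l$ be generated by the first $l$ columns and the complete rows $R_{r_1},\dots,R_{r_{l-1}}$. The labels $r_1,\dots,r_l$ depend only on the first $l$ columns. Hence, given $\mathcal H_l$, the entries of $R_{r_l}$ in columns $j>l$ are independent with laws $\xi_j$.

On the event that step $l$ is reached, let $\beta_l=\mathbb P(W_l=W_{l-1}\mid\mathcal H_l)$, computed by integrating over these entries. By Lemma 1(b), $\beta_l\le(1-\varepsilon)q(u_{>l})$ for every $u\in W_{l-1}$ with $u_k=1$. On $\mathcal E\cap\{v^{(k)}\in W\}$ we may take $u=v^{(k)}$. Therefore, for each $l\notin J$, the event
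$$\{\text{step }l\text{ is reached},\ \ \beta_l\le(1-\varepsilon)w_l,\ \ W_l=W_{l-1}\}$$
occurs. This event belongs to $\mathcal H_{l+1}$, and its probability given $\mathcal H_l$ is at most $(1-\varepsilon)w_l$. Condition successively, sum over $J$, and use $w_l\ge e^{-a}$ for $l\in J$. This gives
$$\mathbb P(\mathcal E,\ v^{(k)}\in W)\le k^d(1-\varepsilon)^{k-1-d}e^{ad}\prod_{l=1}^{k-1}w_l. \tag{5}$$

*Step 4: comparison.* The products in (4) and (5) cancel. We have $(1-\varepsilon)/(1-\varepsilon/2)\le e^{-\varepsilon/2}$ and $ad\le\varepsilon k/4$. Summing over profiles,
$$\mathbb P(q(v^{(k)})\ge e^{-a})\le(k+1)^{2d}(1-\varepsilon)^{-1-d}e^{-\varepsilon k/4}.$$
Since $d=O(\sqrt k)$, this is at most $Ce^{-\varepsilon k/8}$. ∎

The $\{s\}$-masked elimination is independent of $R_s$. So Proposition 1 and Lemma 1(c) give, for that elimination,
$$\mathbb P(\text{step }k\text{ is reached},\ R_s\in F_k)\le Ce^{-c\sqrt k}. \tag{6}$$

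**Corollary 3.** *Let $\mathcal G$ be the event that the first $n-1$ pivots of GEPP are nonzero and no tie occurs after step $K=\lceil C_0\log^2n\rceil$. If $C_0$ is large enough, then $\mathbb P(\mathcal G^c)\le Cn^{-10}$.*

*Proof.* Suppose GEPP reaches step $k$ and label $s$ takes part in a tie there. Then the event in (6) occurs. Summing over $s$ and $k>K$ gives at most $Cn^{-10}$ for large $C_0$. This also covers a first zero pivot at a step $K<k\le n-1$, since that is a tie.

For $k\le K$, condition on the first $k-1$ columns and on the earlier pivot rows. The $n-k+1$ candidates are then independent, and each vanishes with probability at most $1-\gamma$. So the first zero pivot occurs by step $K$ with probability at most $K(1-\gamma)^{n-K}$. ∎

## 4. Permutations from GEPP in the presence of ties

Before step $l$, every position $y\ge l$ holds either the label $y$ or a label smaller than $l$. In particular, during the first $K$ steps a label $s>K$ moves only if it is chosen.

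Let $B=PA$, with rows $B_x=R_{r_x}$. We call $x$ the *rank* of this row. The map $r:x\mapsto r_x$ factors as $r=\lambda\rho$, where
$$\lambda=(1\ i_1)\cdots(K\ i_K),\qquad\rho=(K+1\ \ i_{K+1})\cdots(n\ i_n).$$
Here $\lambda(y)$ is the label in position $y$ after $K$ steps. The permutation $\rho$ of $(K,n]$ sends each rank to the position of its row at that time. By Appendix A,
$$n-\Pi(A)=D+\operatorname{cyc}(\rho). \tag{7}$$

Say that a label is *passed over* at step $l$ if its position just before that step lies in $[l,i_l)$. On $\mathcal G$, put
$$T_l=\{x>K:B_x\in F_l\}\qquad(l\le K).$$
Say that rank $x>K$ is *allowed* at position $y>K$ if $x\notin T_l$ for every $l\le K$ at which $\lambda(y)$ is passed over. These notions, and $\mathcal G$ itself, are determined by the data
$$\mathcal D=(B,i_1,\dots,i_K).$$
If $y\notin\{i_1,\dots,i_K\}$, then $\lambda(y)=y$. For such $y$,
$$x\text{ is allowed at }y\iff x\notin\bigcup_{l:\,i_l>y}T_l. \tag{8}$$

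**Lemma 2.** *On $\mathcal G$, conditionally on $\mathcal D$, the permutation $\rho$ is uniform among the permutations of $(K,n]$ for which every $x$ is allowed at $\rho(x)$.*

*Proof.* For $r\in S_n$ and a matrix $B$, let $A_{r,B}$ be the matrix whose row $r_x$ is $B_x$. Since the rows of $A$ are iid, the pair $(r,B)$ has density
$$\mathbf 1\{\text{GEPP on }A_{r,B}\text{ returns }r\}$$
with respect to the product of counting measure and $\mu^{\otimes n}$. So, given $B$, the permutation $r$ is uniform on the set where this indicator equals one.

For an outcome $B$ in $\mathcal G$, row $B_l$ has maximal modulus at step $l$ among $B_l,\dots,B_n$. The indicator therefore equals one exactly when the swaps encoded by $r$ never pass over a row tied with $B_l$ at step $l$. This is automatic for $l>K$.

Now fix $i_1,\dots,i_K$. The conditions on rows of rank at most $K$ do not involve $\rho$. The conditions on the other rows say that each $x$ is allowed at $\rho(x)$. ∎

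When ties have probability zero, the same argument with $K=0$ recovers the exact uniformity in [12].

We next estimate the restrictions. Put $\Lambda=20K\log n$, so that $K\Lambda\le C\log^5n$.

Consider distinct labels $s_1,\dots,s_j$, with $j\le K$, such that the rows $R_{s_1},\dots,R_{s_{j-1}}$ have nonzero leading principal minors. Using these labels as pivots defines $v^{(l)},p_l,F_l,O_l$ for $l\le j$. Call the sets $F_l$ and $O_l$ *test sets*. Also call the following sets test sets:
$$\{z:|\langle z,v^{(l)}\rangle|\le p_l\text{ for all }l\le j,\text{ strictly for }l\in J\},\qquad J\subset[j].$$

**Lemma 3.** *On an event $\mathcal U$ of probability at least $1-n^{-10}$, every test set $E$ and every interval $I\subset[n]$ satisfy*
$$\tfrac12|I|\mu(E)-\Lambda\le\#\{s\in I:R_s\in E\}\le2|I|\mu(E)+\Lambda .$$

*Proof.* There are at most $n^{3K}$ choices of labels, set and interval. Given $R_{s_1},\dots,R_{s_j}$, the count over the other labels of $I$ is binomial. The omitted labels change the count and its mean by at most $K$. Apply (A.1) with $x=\Lambda-K$, and take a union bound. ∎

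Suppose $S$ is a singleton or an interval $(n-h,n]$ with $h\le n/2$. Its complement contains an interval of length at least $n/3$. In the $S$-masked elimination, no row with a label outside $S$ lies in $O_k$. Hence, for every step $k\le K$ that is reached,
$$\mu(O_k)\le6\Lambda/n\quad\text{on }\mathcal U. \tag{9}$$
By independence, for $s\in S$,
$$\mathbb P(\text{step }k\text{ is reached},\ R_s\in O_k)\le6\Lambda/n+n^{-10}\le7\Lambda/n. \tag{10}$$

**Lemma 4.** *On $\mathcal G\cap\mathcal U$, GEPP satisfies*
$$i_l|T_l|\le9n\Lambda\qquad\text{for all }l\le K. \tag{11}$$

*Proof.* This is trivial if $i_l<2K+2$, so assume otherwise. A label $s$ with $K<s<i_l$ was either chosen before step $l$ or is passed over at step $l$. In both cases $R_s\notin F_l$.

The lower bound of Lemma 3 gives $\mu(F_l)\le2\Lambda/(i_l-K-1)\le4\Lambda/i_l$. The upper bound then gives $|T_l|\le8n\Lambda/i_l+\Lambda\le9n\Lambda/i_l$. ∎

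### 4.1. Proof of (I) of Theorem 1

Condition on data $\mathcal D$ for which $\mathcal G$ and (11) hold. This excludes probability at most $Cn^{-10}$. Condition also on $\rho^{-1}(y)$ for $y\in\{i_1,\dots,i_K\}\cap(K,n]$. At most $2K$ values of $r$ are now prescribed.

Let $y_1<\dots<y_N$ be the remaining positions, so $N\ge n/2$ and $\lambda(y_j)=y_j$. By (8), the set of ranks allowed at $y_j$ increases with $j$. List the $N$ remaining ranks so that those allowed at $y_j$ are the first $N-f_j$. Then
$$f_j\le\sum_{l:\,i_l>y_j}|T_l|.$$
Also $N-f_j\ge j$, because an allowed assignment exists.

By Lemma 2, the remaining assignment is uniform among the allowed ones. It can be sampled as follows. For $j=1,\dots,N$, choose $c_j$ independently and uniformly from $[j,N-f_j]$. Exchange entries $j$ and $c_j$ of the list, and assign entry $j$ to $y_j$. Earlier exchanges involve only the first $N-f_j$ entries. So each choice is uniform among the unused allowed ranks, and the number of choices does not depend on the past.

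Choosing $c_j'$ uniformly from $[j,N]$ instead gives an unrestricted uniform assignment. Couple the pairs $(c_j,c_j')$ independently, with $\mathbb P(c_j\ne c_j')=f_j/(N-j+1)$. The sequence $1/(N-j+1)$ is increasing and has average $H_N/N$. By (11), the expected number of disagreements is therefore at most
$$\sum_{l\le K}|T_l|\sum_{j:\,y_j<i_l}\frac1{N-j+1}\le\sum_{l\le K}|T_l|\,i_l\,\frac{H_N}N\le18K\Lambda H_n\le C\log^6n .$$
By (A.1), the number of disagreements is at most $C\log^6n$ with probability at least $1-n^{-10}$. Replacing one factor $(j\ c_j)$ by $(j\ c_j')$ changes a product of transpositions in at most three places. Thus $r$ is coupled, up to $C\log^6n$ places, with a permutation $r'$ that is uniform subject to the prescribed values.

Finally, start from a uniform $\tilde r\in S_n$ and impose the prescribed values one at a time, each by a transposition. The result has the law of $r'$ and differs from $\tilde r$ in at most $4K$ places. Glue the two couplings. On the excluded event, take $\tilde r$ to be an independent uniform permutation.

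The conditional law of $\tilde r$ is always uniform, so $\tilde r$ is uniform. Row $x$ of $P$ is $\mathbf e_{r_x}^T$, which proves (I). ∎

## 5. Cycles of permutations with restricted positions

Part (I) does not determine the number of cycles, since that number is only of order $\log n$. We need a separate argument.

**Lemma 5.** *Let $V$ be a set of size $N$, and declare some pairs $(x,y)\in V^2$ allowed. Suppose that $h\ge2u+2$ and:*

- *there are sets $\mathcal X,\mathcal Y\subset V$ with $|\mathcal X|+|\mathcal Y|\le u$ such that $(x,y)$ is allowed whenever $x\notin\mathcal X$ and $y\notin\mathcal Y$;*
- *every $x$ is allowed at $h$ or more values of $y$, and every $y$ allows $h$ or more values of $x$.*

*If $\rho$ is uniform on the set of permutations using only allowed pairs, assumed nonempty, then*
$$d_{TV}(\operatorname{cyc}(\rho),\Upsilon_N)\le\frac{4uN}{h^2}+\frac u{N-u}.$$

*Proof.* Call an arc $x\to\rho(x)$ *special* if $x\in\mathcal X$ or $\rho(x)\in\mathcal Y$. There are at most $u$ special arcs. Reveal them one at a time: first $\rho(x)$ for $x\in\mathcal X$, then $\rho^{-1}(y)$ for the $y\in\mathcal Y$ not yet hit.

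We claim that, given the arcs already revealed, any specified outcome $x\to y$ of the next query has probability at most $4N/h^2$. Take an allowed permutation containing the revealed arcs and $x\to y$. Choose two distinct nonspecial arcs $x'\to y'$ and $x''\to y''$ such that $(x,y')$ and $(x'',y)$ are allowed. There are at least $(h-u)(h-u-1)\ge h^2/4$ choices. Replace the three arcs by
$$x\to y',\qquad x'\to y'',\qquad x''\to y .$$
The middle arc is allowed because $x'\notin\mathcal X$ and $y''\notin\mathcal Y$. The new permutation is therefore allowed and contains the revealed arcs. Together with $x'$, it determines the old permutation and both chosen arcs. Double counting proves the claim.

At most one outcome of each query closes a cycle. So the special arcs contain a cycle with probability at most $4uN/h^2$.

Otherwise, if there are $j\le u$ special arcs, they split $V$ into $N-j$ directed paths, counting isolated vertices. Every completion is allowed, so the completion is uniform. Contracting the paths identifies it with a uniform permutation of $N-j$ objects and preserves the number of cycles. Conclude with (B.2). ∎

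To apply Lemma 5, we need a lower bound on the number of allowed choices.

**Lemma 6.** *Let $h=\lceil n^{5/6}\rceil$. With probability at least $1-CK\Lambda h/n$, the events $\mathcal G$ and $\mathcal U$ hold, every rank in $(K,n]$ is allowed at $h$ or more positions, and every position in $(K,n]$ allows $h$ or more ranks.*

*Proof.* For the statement about ranks, let $S=(n-h,n]$. Suppose $\mathcal G$ holds and $l\le K$ is the first step with $i_l\in S$. Until then, the labels in $S$ have not moved. The chosen label $s\in S$ stands below every candidate outside $S$. By (1), its entry has strictly larger modulus than each of theirs. Hence $R_s\in O_l$ for the $S$-masked elimination.

By (10) and a union bound over $s$ and $l$, this has probability at most $7hK\Lambda/n$. If it does not happen, then $\max_{l\le K}i_l\le n-h$. In that case (8) shows that every rank is allowed at every position in $S$.

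For the statement about positions, work on $\mathcal G$. For a label $s$ not chosen in the first $K$ steps, define
$$Q_s=\{z:|\langle z,v^{(l)}\rangle|\le p_l\text{ for all }l\le K,\text{ strictly if }s\text{ is passed over at step }l\}.$$
Then $R_s\in Q_s$, and rank $x>K$ is allowed at $y$ exactly when $B_x\in Q_{\lambda(y)}$. The set $Q_s$ can be computed from the $\{s\}$-masked elimination, which is independent of $R_s$. Therefore
$$\mathbb P\big(\mathcal G,\ s\notin\{r_1,\dots,r_K\},\ \mu(Q_s)\le4h/n\big)\le4h/n .$$
Take a union bound over $s\le2K+1$. Some label in $(K,2K+1]$ is unchosen, and $Q_s$ increases with $s$ among unchosen labels $s>K$. So, outside probability $4(2K+1)h/n$, every unchosen label satisfies $\mu(Q_s)>4h/n$.

Each $Q_s$ is a test set. On $\mathcal U$, it therefore contains at least $2h-\Lambda-K\ge h$ rows of rank greater than $K$. ∎

### 5.1. Proof of (II) of Theorem 1

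Condition on data $\mathcal D$ for which $\mathcal G$, (11) and the two counting conclusions of Lemma 6 hold. These properties are determined by $\mathcal D$. They fail with probability at most $CK\Lambda n^{-1/6}$. Put
$$\mathcal X=\bigcup_{l:\,i_l>\sqrt n}T_l,\qquad\mathcal Y=\big\{y\in(K,n]:y\le\sqrt n\text{ or }y\in\{i_1,\dots,i_K\}\big\}.$$
By (8), $x$ is allowed at $y$ whenever $x\notin\mathcal X$ and $y\notin\mathcal Y$. By (11),
$$|\mathcal X|+|\mathcal Y|\le u:=11K\Lambda\sqrt n .$$
For large $n$ we have $h\ge2u+2$. Lemmas 2 and 5, together with (B.2), show that the conditional law of $\operatorname{cyc}(\rho)$ is within
$$\frac{4un}{h^2}+\frac{u}{n-K-u}+\frac K{n-K}\le CK\Lambda n^{-1/6}$$
of the law of $\Upsilon_n$. Since $D$ is determined by $\mathcal D$, identity (7) proves the total variation bound.

It remains to prove (2). The label in position $k$ just before step $k$ is some $s\le k$. If $\mathcal G$ holds and $i_k=k$, then $R_s\in F_k\cup O_k$ for the $\{s\}$-masked elimination. By (10), for $k\le K$,
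$$\mathbb P(i_k=k)\le Cn^{-10}+\frac{7k\Lambda}n+\sum_{s\le k}\mathbb P(\text{step }k\text{ is reached},\ R_s\in F_k), \tag{12}$$
where the $s$th term refers to the $\{s\}$-masked elimination.

By (6), the sum is at most $Cke^{-c\sqrt k}$. The first two terms are $O(n^{-1/2})$. Since $k\le K=O(\log^2n)$, decreasing $c$ absorbs them and the factor $k$. This proves (2).

Finally, $D$ is at most the largest $k\le K$ with $i_k=k$, and is zero if there is none. Hence $\mathbb ED^j\le\sum_{k\le K}k^j\,\mathbb P(i_k=k)$, which is bounded for each $j$. ∎

## 6. The correction term

In this section the entries are iid with a fixed nondegenerate real law $\xi$, and constants may depend on $\xi$. Write $\xi_-<\xi_+$ for the endpoints of its support, which may be infinite.

**Lemma 7.** *Suppose $\mathbb P(|\xi|=M)=0$. For each $k$ and each $\alpha\in(0,1)$ there is $\beta>0$ such that, for all nonzero $v\in\mathbb R^k$ and all $p\ge0$,*
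$$\mu\{|\langle z,v\rangle|>p\}<\beta\quad\Longrightarrow\quad\mu\{|\langle z,v\rangle|=p\}\le4\alpha .$$

*Proof.* Replacing $\xi$ by $-\xi$ if necessary, assume $\xi_+=M$. It suffices to show $\mu\{\langle z,v\rangle=p\}\le2\alpha$, and then apply this to both $v$ and $-v$.

Suppose some $v_j>0$. Since $\xi_+$ is not an atom, there is $y$ with $0<\mathbb P(\xi>y)\le\alpha$. Resample the coordinate $z_j$. If the old value was at most $y$ and the new value exceeds $y$, then $\langle z,v\rangle$ strictly increases. Hence
$$\mu\{\langle z,v\rangle>p\}\ge\big(\mu\{\langle z,v\rangle=p\}-\alpha\big)\,\mathbb P(\xi>y).$$
Any $\beta\le\alpha\,\mathbb P(\xi>y)$ works in this case.

Now suppose all $v_j\le0$. If $\xi_-$ is not an atom, the mirror image of this argument applies. If it is an atom, then $|\xi_-|<M$, and $\langle z,v\rangle\le|\xi_-|\,\|v\|_1$ almost surely. So either $\mu\{\langle z,v\rangle=p\}=0$, or $p\le|\xi_-|\,\|v\|_1$. In the second case,
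$$\mu\{|\langle z,v\rangle|>p\}\ge\mathbb P(\xi>|\xi_-|)^k>0,$$
and it suffices to take $\beta$ below this number. ∎

### 6.1. Proof of Theorem 2

(I) If $|A_{11}|=M$, then almost surely $i_1=1$. This gives $\mathbb ED\ge\mathbb P(|\xi|=M)$.

Suppose instead that $\mathbb P(|\xi|=M)=0$, and fix $k$ and $\alpha$. For large $n$, (9) and Lemma 7 show that $\mu(F_k)\le4\alpha$ on $\mathcal U$, in each $\{s\}$-masked elimination that reaches step $k$. Then (12) gives $\limsup_n\mathbb P(i_k=k)\le4k\alpha$. So $\mathbb P(i_k=k)\to0$ for each $k$. By (2) and dominated convergence, $\mathbb ED\to0$. The last assertion follows from Corollary 1.

(II) Take an infinite iid array with $A$ as its upper left corner. Almost surely, for every $k$, each vertex of $[\xi_-,\xi_+]^k$ is the initial segment of infinitely many rows. The function $|\langle z,v^{(k)}\rangle|$ attains its maximum over this box at a vertex. That maximum is positive because $v^{(k)}_k=1$. By induction, rule (1) defines a finite position $i_k^\infty$ and a nonzero pivot at every step. Put $D_\xi=\#\{k:i_k^\infty=k\}$.

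Let
$$\kappa=\min\{\mathbb P(\xi=\xi_-),\mathbb P(\xi=\xi_+)\}\le\tfrac12,\qquad k_0=\Big\lfloor\frac{\log n}{2\log(1/\kappa)}\Big\rfloor .$$
The box $[\xi_-,\xi_+]^{k_0}$ has at most $\sqrt n$ vertices. Each begins a given row with probability at least $n^{-1/2}$. By (A.1), with probability at least $1-n^{-10}$, each vertex begins more than $k_0$ of the first $n$ rows.

On this event, at every step $k\le k_0$ some unchosen row among the first $n$ attains the maximum over the box. By induction, $i_k=i_k^\infty$ for all $k\le k_0$.

Letting $n\to\infty$ in (2) now gives $\mathbb P(i_k^\infty=k)\le Ce^{-c\sqrt k}$ for every $k$. So $D_\xi$ has finite moments. Moreover,
$$\mathbb E|D-D_\xi|\le k_0n^{-10}+2\sum_{k>k_0}Ce^{-c\sqrt k}\le C'e^{-c'\sqrt{\log n}} .$$
Theorem 1(II) and Corollary 1 complete the proof. ∎

## Appendix A. Notation and preliminaries

We write $[n]=\{1,\dots,n\}$, and intervals of labels, ranks or positions consist of integers. Constants $C,c>0$ may change from line to line. The symbol $d_{TV}$ denotes the total variation distance between laws. We use $H_n=\sum_{j\le n}j^{-1}$ and $H_n^{(2)}=\sum_{j\le n}j^{-2}$.

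For a permutation $\sigma$, let $P_\sigma\mathbf e_j=\mathbf e_{\sigma(j)}$, and let $\operatorname{cyc}(\sigma)$ be its number of cycles. The GEPP factor is $P=P_{r^{-1}}$, where $r=(1\ i_1)\cdots(n\ i_n)$.

Multiplying a permutation of $(k,n]$ on the left by $(k\ i_k)$ creates a new cycle if $i_k=k$. Otherwise it inserts $k$ into an existing cycle. Thus $(m\ i_m)\cdots(n\ i_n)$, as a permutation of $[m,n]$, has exactly $\#\{k\ge m:i_k=k\}$ cycles, as observed in [12].

If $X$ is a sum of independent Bernoulli variables with mean $m$, then $\mathbb Ee^{\pm X}\le\exp(m(e^{\pm1}-1))$. Consequently, for $x\ge0$,
$$\mathbb P(X\ge2m+x)\le e^{-x},\qquad\mathbb P(X\le m/2-x)\le e^{-x}. \tag{A.1}$$

## Appendix B. Stirling-1 distribution

The Stirling-1 law is $\mathbb P(\Upsilon_n=k)=|s(n,k)|/n!$, where $s(n,k)$ is a Stirling number of the first kind. It is the law of a sum of independent $\operatorname{Bernoulli}(1/j)$ variables, $1\le j\le n$. Hence it is log-concave, and so unimodal. Its mean is $H_n$ and its variance is $H_n-H_n^{(2)}$. Since $\mathbb E2^{\Upsilon_n}=n+1$, we have $\mathbb P(\Upsilon_n>11\log_2n)\le2n^{-10}$.

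The classical central limit theorem for $\Upsilon_n$ holds in the local form (see [2])
$$\sup_m\left|\sqrt{2\pi\log n}\;\mathbb P(\Upsilon_n=m)-\exp\Big(-\frac{(m-\log n)^2}{2\log n}\Big)\right|\longrightarrow0. \tag{B.1}$$
Dropping the last $j$ Bernoulli summands gives
$$d_{TV}(\Upsilon_{n-j},\Upsilon_n)\le\frac j{n-j}\qquad(0\le j<n). \tag{B.2}$$
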